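# Quickshift++ in High Dimensions: A Sharp Threshold at $k=n^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the behavior of Quickshift++ on Gaussian mixtures whose effective dimension is much larger than $\log n$. Depending on $k$, the fluctuation parameter $\beta$ and the separation, the algorithm shatters the sample, recovers the components, or merges them. We give the exact boundaries between these phases. For fixed $\beta$, shattering ends at $k=n^{2/3}$, whatever the covariance. Just above this threshold, any fixed multiple of $(d\log n)^{1/4}$ is enough separation to recover spherical components.

## 1. Introduction

Quickshift++ (Jiang, Jang & Kpotufe, 2018) clusters a sample in two stages. It first extracts *cluster-cores* from the mutual $k$-NN graph. These are connected sets on which the $k$-NN density stays within a factor $1-\beta$ of its maximum. Every other point then moves repeatedly to its nearest neighbor of higher density until it enters a core.

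The guarantee of Jiang et al. keeps the dimension $d$ fixed and rests on uniform convergence of the density estimate. Their experiments, however, include good results with $d=258$, $n=4509$ and with $d=784$, $n=1000$, where that argument does not apply. This raises a question: *when the dimension is far larger than $\log n$, for which $k$ and $\beta$ does Quickshift++ still find the clusters?*

We answer it for Gaussian mixtures with a common covariance. Suppose for now that the covariance is the identity, $\beta$ is fixed, $k=n^{\kappa}$, and the closest means are at squared distance $2\theta\sqrt{d\log n}$. Apart from boundary cases, the components are recovered exactly when
$$\frac23<\kappa<1-\frac{(1-\theta)_+^2}{3}.$$
This window is nonempty for every $\theta>0$. Below it, every cluster holds a vanishing fraction of the sample. Above it, components merge. Lowering the left endpoint requires $1-\beta$ to be exponentially small in $\sqrt{d\log n}$, and we find the exact trade-off.

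The exponent $2/3$ arises as follows. In high dimensions the $k$-NN density ranks points roughly by their distance to the mean of their component. The highest-ranked points are not especially close to one another: about $n^{2/3}$ points are closer to the first of them than the second is. For smaller $k$, each of them starts its own core, and the hill-climbing divides the sample among many cores.

## 2. Related Works and Contributions

The hill-climbing rule is that of Quick Shift (Vedaldi & Soatto, 2008) and density peaks clustering (Rodriguez & Laio, 2014). The cores come from MCores (Jiang & Kpotufe, 2017). The analyses of Jiang (2017), Jiang et al. (2018), Verdinelli & Wasserman (2018) and Tobin & Zhang (2023) are in fixed dimension, as are the results of Arias-Castro & Qiao (2022) on other hill-climbing rules. Zhang & Chen (2026) discuss the *domino effect*, in which one wrong edge misdirects every point that climbs through it. They add a gradient step to the algorithm to control entire paths, again in fixed dimension.

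The closest result we know in growing dimension is that of Azizyan et al. (2015). Their guarantee for kernel-based mode clustering of spherical Gaussians requires separation of order $\sqrt d$. The scale $d^{1/4}$, up to logarithms, is familiar from algorithms designed for Gaussian mixtures (Dasgupta & Schulman, 2000; Arora & Kannan, 2001), and spectral methods need less (Vempala & Wang, 2004; Ndaoud, 2022). Our thresholds describe Quickshift++ and are not information-theoretic limits.

The geometry behind our results is *hubness*: points near the mean appear in many neighbor lists, while others appear in few (Radovanović et al., 2010). For mutual $k$-NN graphs in fixed dimension, see Brito et al. (1997) and Maier et al. (2009).

We contribute two results. The first shows that the domino effect is negligible even at separations where wrong edges occur. The second is the phase diagram of the full algorithm, with matching positive and negative statements. To our knowledge, no such analysis of Quick Shift or Quickshift++ in growing dimension has appeared. We borrow two standard techniques: revealing a nearest-point path step by step, as in Baccelli & Bordenave (2007), and growing a component greedily, as in invasion percolation.

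## 3. Algorithm

### 3.1 Basic Definitions

Let $x_1,\dots,x_n\in\mathbb R^d$. Let $r_k(x)$ be the radius of the smallest closed ball about $x$ that contains $k$ sample points. The $k$-NN density is $f_k(x)=k/(n v_d r_k(x)^d)$, where $v_d$ is the volume of the unit ball. The mutual $k$-NN graph $G$ joins $x$ and $y$ when $\|x-y\|\le\min\{r_k(x),r_k(y)\}$. The words *adjacent* and *neighbor* refer to $G$, and CC means connected component.

Sort the sample by decreasing $f_k$, breaking ties arbitrarily. In our model all pairwise distances are almost surely distinct. If two points tie, both radii therefore equal the distance between them, so they are adjacent.

### 3.2 Cluster-Cores

Let $A_x$ be the CC of $x$ in the subgraph of $G$ induced by $\{y:f_k(y)\ge(1-\beta)f_k(x)\}$. MCores goes through the sorted sample and keeps $A_x$ as a core if it is disjoint from the cores kept so far. We then call $x$ the *founder* of that core. The next fact is a form of the elder rule of persistence (cf. Chazal et al., 2013).

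**Lemma 1.** *A point $x$ is a founder if and only if it is the first point of $A_x$ in the sorted order.*

*Proof.* If $y$ precedes $x$, then $A_y$ is either contained in $A_x$ or disjoint from it. So if $x$ is first in $A_x$, no earlier core meets $A_x$. If an earlier $y$ lies in $A_x$, then $A_y\subseteq A_x$, and $A_y$ either is a core or meets an earlier one. ∎

### 3.3 Quickshift++

The *parent* of $x$ is the nearest sample point with strictly larger $f_k$. The *path* of $x$ is obtained by following parents. Quickshift++ assigns $x$ to the first core that its path meets, and returns one cluster for each core.

## 4. Theoretical Analysis

All limits are as $n\to\infty$, and "w.h.p." means with probability tending to one.

**Assumption 1** (Model). We have $x_i=\mu_{c_i}+z_i$, where the $z_i$ are i.i.d. $N(0,\Sigma)$ with $\Sigma$ positive definite. The number of components $C\ge2$ is fixed. The labels $c_i$ are deterministic, and each component has at least a fixed fraction of the points.

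An i.i.d. mixture is covered by conditioning on the labels. The dimension, the means, $\Sigma$, $k$ and $\beta$ may all depend on $n$. Write
$$L=\log n,\quad T=\operatorname{tr}\Sigma,\quad S^2=\operatorname{tr}\Sigma^2,\quad U=2S\sqrt L,\quad D=S^2/\|\Sigma\|^2 .$$
The effective dimension $D$ equals $d$ when $\Sigma=I$.

**Assumption 2** (Scaling). We have $D/L\to\infty$ and $k=n^{\kappa+o(1)}$ with $0<\kappa<1$. Moreover
$$\min_{c\ne c'}\frac{\|\mu_c-\mu_{c'}\|^2}{U}\to\theta\in(0,\infty],\qquad \frac{4T}{dU}\log\frac1{1-\beta}\to b\in[0,\infty].$$

Since $T\le d\|\Sigma\|$, we have $b=0$ for fixed $\beta$, and even when $1-\beta\ge n^{-O(1)}$.

We first give a guarantee for the hill-climbing alone. A *peak* is a point that maximizes $f_k$ within its own component.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Then w.h.p.:*

*(a) For all but $o(n)$ points, the path stays in its own component until it reaches a peak.*

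*(b) If $\theta>\sqrt6-\sqrt3$, every non-peak has its parent in its own component. If $\theta<\sqrt6-\sqrt3$, some non-peak does not.*

For the main result, put
$$\tau=\sqrt{3(1-\kappa)},\qquad \ell=\max\{1-b,\,1/\sqrt5\},$$
$$\tau^*=\min\Big\{\sqrt2,\ \ell+\sqrt{2(1-\ell^2)}\Big\},\qquad \theta^*=\ell+2\sqrt{1-\ell^2}-\tau .$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $\kappa\neq1/3$. Then w.h.p. the output of Quickshift++ satisfies the following.*

*(i) (Shattering) If $\tau>\tau^*$, the largest cluster has $o(n)$ points.*

*(ii) (Recovery) If $\tau<\tau^*$ and $\theta>\theta^*$, there are $C$ distinct clusters, the $c$-th of which contains all but $o(n)$ points of component $c$.*

*(iii) (Merging) If $\tau<\tau^*$ and $\theta<\theta^*$, at most $C-1$ clusters together contain all but $o(n)$ points.*

**Remark 1.** For $b=0$ we have $\tau^*=1$ and $\theta^*=1-\tau$, which gives the window in the introduction. For $1/3<\kappa<2/3$, shattering ends when $b$ passes
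$$1-\frac{\sqrt{1-\kappa}+\sqrt{2\kappa}}{\sqrt3}.$$
For $\kappa<1/3$ no $\beta$ helps, for the elementary reason that most vertices of $G$ are isolated.

### 4.1 Levels and Scores

Throughout, $\varepsilon>0$ is a sufficiently small constant. The constant $\delta>0$ may depend on $\varepsilon$ and change from line to line, while the constants in $O(\varepsilon)$ and $O(\sqrt\varepsilon)$ do not depend on $\varepsilon$. If $\theta=\infty$, only a lower bound on the separation is needed, and we replace $\theta$ by a large constant.

A point $x$ carries a label and a noise vector $z_x$. Let $\nu_c(E)$ be the expected number of sample points of component $c$ in a set $E$. We call $\nu(E)=\sum_c\nu_c(E)$ the *mass* of $E$. Define the *level*, *alignment*, *proximity* and *score* by
$$u(x)=\frac{T-\|z_x\|^2}{U},\qquad g(x,y)=\frac{2\langle z_x,z_y\rangle}{U},$$
$$p(x,y)=\frac{2\sqrt{2T}}{U}\big(\sqrt{2T}-\|x-y\|\big),\qquad s(x)=\frac{2\sqrt{2T}}{U}\big(\sqrt{2T}-r_k(x)\big).$$
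The score orders points as $f_k$ does. The function $p$ is jointly concave, and $x,y$ are adjacent exactly when $p(x,y)\ge\max\{s(x),s(y)\}$.

Let $\varepsilon_n=(L/D)^{1/8}$. Call $x$ *regular* if $|u(x)|\le2$, $|z_x^\top\Sigma z_x-S^2|\le\varepsilon_nS^2$, and $|\langle\mu_c-\mu_{c'},z_x\rangle|\le\varepsilon_n\|\mu_c-\mu_{c'}\|^2$ for all $c,c'$. Call a set *generic* if its points are regular and $|z_x^\top\Sigma z_y|\le\varepsilon_nS^2$ for all distinct $x,y$ in it.

Within a component, $\|x-y\|^2=2T-U(u(x)+u(y)+g(x,y))$. Also $U/T\le2\sqrt{L/D}\to0$. Hence $p$ is an increasing function of $(2T-\|x-y\|^2)/U$, and this function tends to the identity on bounded sets. For regular points we obtain, on any bounded range,
$$p(x,y)=u(x)+u(y)+g(x,y)-\theta_{xy}+o(1).\tag{1}$$
Here $\theta_{xy}=0$ within a component and $\theta_{xy}=\theta$ otherwise. For two components other than the closest pair, "$=$" is replaced by "$\le$".

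**Lemma 2.** *Let $\{y_1,\dots,y_m\}$ be generic, with $0\le m\le3$, and let $Z$ be an independent point of any component. Then $(u(Z),g(y_1,Z),\dots,g(y_m,Z))$ satisfies a large deviation principle with speed $L$ and rate*
$$I(v,g_1,\dots,g_m)=v^2+\tfrac12\textstyle\sum_i g_i^2,$$
*uniformly in the $y_i$. The irregular points have mass at most $n^{-2}$ for large $n$, and the sample is generic w.h.p.*

*Proof.* Fix $t_0,\dots,t_m$, and put $\xi=t_0L/U$ and $w=(2L/U)\sum_{i\ge1} t_iz_{y_i}$. The logarithm of $\mathbb E\exp\{L(t_0u(Z)+\sum_{i\ge1} t_ig(y_i,Z))\}$ is
$$\xi T-\tfrac12\log\det(I+2\xi\Sigma)+\tfrac12w^\top\Sigma(I+2\xi\Sigma)^{-1}w .$$
Since $\xi\|\Sigma\|\to0$, this equals $L(t_0^2/4+\sum_{i\ge1}t_i^2/2+o(1))$. The Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6) gives the principle along every sequence of generic sets, and hence uniformly.

In particular $\mathbb P(|u(Z)|>2)=n^{-4+o(1)}$. By Bernstein's inequality and the Gaussian tail bound, each other condition in the two definitions fails with probability at most $\exp(-\Omega(\varepsilon_n^2\sqrt{DL}))=n^{-\omega(1)}$. ∎

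Thus the sets below, defined by linear inequalities in these variables, have mass $n^{1-\inf I+o(1)}$. When such a mass exceeds $n^\delta$, Chernoff's bound controls the number of sample points in the set well enough for a union bound over the $y_i$.

We also need a covering bound. If $Y\cup\{y'\}$ is generic, $y'\notin Y$, and $v,\gamma,\gamma'\ge0$ are fixed, then
$$\mathbb P\Big(u(Z)\ge v,\ g(y',Z)\ge\gamma',\ \max_{y\in Y}g(y,Z)\ge\gamma\Big)\ge n^{-v^2-\gamma'^2/2-o(1)}\min\{1,|Y|n^{-\gamma^2/2}\}.\tag{2}$$
This follows from Lemma 2 and the inequality $\mathbb P(\bigcup_i E_i)\ge(\sum_i\mathbb P(E_i))^2/\sum_{i,j}\mathbb P(E_i\cap E_j)$. The bound also holds with $y'$ and $\gamma'$ omitted.

For finer estimates we use Prékopa's (1973) theorem in the following form. If $E\subseteq\mathbb R^m\times\mathbb R^d$ is convex, the Gaussian measure of $\{z:(t,z)\in E\}$ is log-concave in $t$.

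For $x$ in component $c$, define the deterministic score $\bar s(x)$ by $\nu_c\{y:p(x,y)\ge\bar s(x)\}=k$.

**Lemma 3.** *The function $\bar s$ is concave on each component, and $\bar s=u+\tau+o(1)$ at regular points. There is $\delta_0>0$ such that w.h.p. $|s-\bar s|\le\eta:=n^{-\delta_0}$ at every sample point.*

*Proof.* The function $F(x,t)=\nu_c\{y:p(x,y)\ge t\}$ is log-concave. So $\{F\ge k\}$, the hypograph of $\bar s$, is convex. For regular $x$, Lemma 2 gives $F(x,t)=n^{1-(t-u(x))_+^2/3+o(1)}$, which locates $\bar s(x)$.

It also shows that $\log F(x,\cdot)$ falls by $\Omega(L)$ between $\bar s-\tau/2$ and $\bar s-\tau/4$. By concavity, its slope beyond $\bar s-\tau/4$ is at most $-1$. Hence $F(x,\bar s-\eta)\ge ke^{\eta}$ and $F(x,\bar s+\eta)\le ke^{-\eta}$.

The regular points of other components with $p(x,\cdot)\ge\bar s(x)$ have mass at most $n^{1-(\tau+\theta)^2/3+o(1)}$. This is $o(k\eta)$ for small $\delta_0$. Taking also $\delta_0<\kappa/3$, Chernoff's bound gives failure probability $\exp(-\Omega(k\eta^2))=o(1/n)$ at each point. ∎

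Let $t_c$ be the first peak of component $c$ in the sorted order. The following facts hold w.h.p. for all distinct sample points $x,y$, and we assume them from now on.

* **(F1)** $|u(x)|\le1+o(1)$, $\;u(x)^2+u(y)^2+g(x,y)^2/2\le2+o(1)$, and $u(t_c)=1+o(1)$.
* **(F2)** For fixed $v\in(0,1)$, each component has $n^{1-v^2+o(1)}$ points of level at least $v$. All but $o(n)$ points have $|u|\le\varepsilon/2$.
* **(F3)** Adjacent points satisfy $\min\{u(x),u(y)\}+g(x,y)\ge\tau+\theta_{xy}-o(1)$. Within a component, or between the closest two, exceeding $\tau+\theta_{xy}$ by a fixed margin implies adjacency.
* **(F4)** The condition $f_k(y)\ge(1-\beta)f_k(x)$ reads $s(y)\ge\lambda(x)$, where $s(x)-\lambda(x)\to b$ uniformly.

The first two follow from Lemmas 2 and 3, and the third from (1) and Lemma 3. For the last, $r_k(x)=(1+o(1))\sqrt{2T}$, so $s(x)-\lambda(x)=(1+o(1))(4T/U)((1-\beta)^{-1/d}-1)$.

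Finally, for $u\le1$ define
$$J(u,t)=\min\{v^2+g^2/2: v\ge u,\ v+g\ge t\},\qquad h(u)=\max\{v+g:v\ge u,\ v^2+g^2/2\le1\}.$$
Both are continuous. We have $h(u)=\sqrt3$ for $u\le1/\sqrt3$. On $[1/\sqrt3,1]$, $h(u)=u+\sqrt{2(1-u^2)}$ is strictly decreasing. For $u<1$, the sign of $J(u,t)-1$ is that of $t-h(u)$.

### 4.2 Proof of Theorem 1

The path of a point depends on the entire sample through the scores. We compare it with a walk that looks at very few points.

Let $x$ be a regular point of component $c$ with $u(x)\le1-\varepsilon$. Put $F_x(\sigma,t)=\nu_c\{y:\bar s(y)\ge\sigma,\ p(x,y)\ge t\}$. This function is log-concave, and it equals $n^{1-J(\sigma-\tau,\,t-u(x))+o(1)}$ whenever that value of $J$ is at most $2$. Choose $q(x)$ with $F_x(\bar s(x),q(x))=3L$. Then $q(x)=u(x)+h(u(x))+o(1)$. Define
$$Q(x)=\{y\text{ in component }c:\ \bar s(y)\ge\bar s(x)-2\eta,\ p(x,y)\ge q(x)\}.$$

The concave function $\log F_x(\cdot,q(x))$ lies in $[-L,L]$ on a neighborhood of $\bar s(x)$ of fixed width. It is therefore $O(L)$-Lipschitz near $\bar s(x)$. Consequently $\nu(Q(x))\le4L$, and
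$$\nu\{y\in Q(x):\bar s(y)<\bar s(x)+t\}=O(L^2t)\qquad(2\eta\le t\le1/L).\tag{3}$$

The *walk* from a sample point $w_0$ moves from $w_j$ to the nearest sample point $w_{j+1}\in Q(w_j)$ that it has not yet visited. It stops if $u(w_j)>1-\varepsilon$, if $w_j$ is irregular, if no such point exists, or after $N=\lceil L^4\rceil$ steps.

**Lemma 4.** *Fix two indices in the same component. W.h.p., uniformly in the indices:*

*(a) Each of their walks ends at a level above $1-\varepsilon$ and is an initial segment of the corresponding path.*

*(b) The walks are disjoint, and $g(w,w')\le\varepsilon$ for all $w$ in the first and $w'$ in the second.*

*Proof.* Reveal the sample by searching $Q(w_j)$ outward from $w_j$ until the next point appears. Given the past, the unrevealed points are independent, with their original laws conditioned to avoid the searched region. That region has mass $O(NL)$. So the expected number of unrevealed points in any set $E$ is at most $2\nu(E)$.

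(a) By (3), the probability that some step raises $\bar s$ by less than $3\eta$ is $O(NL^2\eta)=o(1)$. The expected number of steps that raise it by less than $L^{-3}$ is $O(N/L)$, so w.h.p. there are fewer than $N/2$ of them. As $\bar s$ is bounded on regular points, the walk then stops before step $N$.

Except with probability $ne^{-2L}$, every regular sample point $x$ with $u(x)\le1-\varepsilon$ has another sample point in the set of mass $3L$ that defines $q(x)$. Since $\bar s$ increases along the walk, that point is unvisited. Thus the walk ends above level $1-\varepsilon$.

By Lemma 3, $s$ increases strictly along the walk. A point of the same component that has a higher score than $w_j$ and is closer than $w_{j+1}$ would be an unvisited point of $Q(w_j)$. So there is none. A point $y$ of another component with these two properties would satisfy
$$u(y)\ge u(w_j)-o(1),\qquad u(y)+g(w_j,y)\ge h(u(w_j))+\theta-o(1).$$
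Such points have mass at most $n^{-\delta}$, and the other components are independent of the walk. A union bound over the steps shows that w.h.p. every $w_{j+1}$ is the parent of $w_j$.

(b) Reveal the first walk. By exchangeability, it contains the second starting point with probability $O(N/n)$. Otherwise, that point has alignment above $\varepsilon$ with some point of the first walk with probability at most $Nn^{-\varepsilon^2/2+o(1)}$.

Suppose the second walk is at $w'$, has not stopped, and $g(w,w')\le\varepsilon$ for all $w$ in the first walk. No such $w$ lies in $Q(w')$, because this would require $g(w,w')\ge h(1-\varepsilon)-1-o(1)>\varepsilon$. So the next point is unrevealed. By Lemma 2, the points $y\in Q(w')$ with $g(w,y)>\varepsilon$ have mass at most $n^{-\varepsilon^2/2+o(1)}$. Summing over the $O(N^2)$ pairs $w,w'$ proves (b). ∎

*Proof of Theorem 1.* Let $x$ be a non-peak of component $c$ with level above $1-2\varepsilon$. By (F1), its alignment with every point of higher score is $O(\sqrt\varepsilon)$. Its proximity to $t_c$ is therefore at least $2-O(\sqrt\varepsilon)$. Its proximity to higher points of other components is at most $2-\theta+O(\sqrt\varepsilon)$. So its parent is in component $c$. Together with Lemma 4(a) and Markov's inequality, this proves (a).

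For (b), let $\theta>\sqrt6-\sqrt3$. It remains to treat points of level $u\le1-\varepsilon$. By Lemma 2, w.h.p. each has a higher point in its own component at proximity at least $u+h(u)-\varepsilon$. By (F1), higher points of other components have proximity at most $u+h_2(u)-\theta+o(1)$, where
$$h_2(u)=\max\{v+g:v\ge u,\ u^2+v^2+g^2/2\le2\}.$$
It suffices to check that $h_2-h\le\sqrt6-\sqrt3=0.717\ldots$ We use Cauchy–Schwarz in three ranges.

* For $u\le1/\sqrt3$, we have $h_2\le\sqrt6$ and $h=\sqrt3$.
* For $1/\sqrt3\le u\le3/4$, we have $h_2-h\le\sqrt5-h(3/4)<0.56$.
* For $u\ge3/4$, we have $(v-u)^2+g^2/2\le2(1-u^2)$, so $h_2-h\le(\sqrt6-\sqrt2)\sqrt{1-u^2}<0.69$.

Now let $\theta<\sqrt6-\sqrt3$, and let $c,c'$ be the closest components. Condition on component $c'$. Let $Y$ be its $n^{1/3+o(1)}$ points of level at least $\sqrt{2/3}$. By (2), the number of points $x$ of component $c$ with $g(x,y)\ge2\sqrt{2/3}-\varepsilon$ for some $y\in Y$ is binomial with mean at least $n^\delta$.

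By (F1), such an $x$ has level $O(\sqrt\varepsilon)$. So it is not a peak, and $y$ has a higher score. Moreover $p(x,y)\ge u(x)+\sqrt6-\theta-2\varepsilon>u(x)+\sqrt3+\varepsilon$. Given a regular $x$, the probability that another point of component $c$ has proximity at least $u(x)+\sqrt3+\varepsilon$ is $o(1)$. By Markov's inequality, most of these points $x$ have their parent outside component $c$. ∎

### 4.3 Proof of Theorem 2: Recovery and Merging

Define the concave function $\psi(v)=1-v_+^2-\frac12(\tau-v)_+^2$.

**Lemma 5.** *(a) If $\psi>0$ on a compact interval, then w.h.p. no founder has its level in that interval.*

*(b) If $0<v<1$ and $\psi(v)>0$, then w.h.p. the points of level at least $v$ in each component induce a connected subgraph of $G$.*

*Proof.* (a) Given a regular $x$, consider the points $y$ of its component with $u(y)\ge u(x)+\varepsilon'$ and $g(x,y)\ge\tau-u(x)+\varepsilon'$. They have mass at least $n^{\psi(u(x))-O(\varepsilon')}$. For small $\varepsilon'$, w.h.p. such a sample point exists for every $x$ with level in the interval. It is a neighbor of higher score, so Lemma 1 applies.

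(b) Choose $\gamma>(\tau-v)_+$ with $\delta:=1-v^2-\gamma^2/2>0$. Fix points $x,x'$ of level at least $v$ in one component. Split the other indices of that component into $m+1$ nearly equal batches, where $m=\lceil2/\delta\rceil$.

Let $Y_0=\{x\}$. Let $Y_j$ consist of the points of batch $j$ that have level at least $v$ and alignment at least $\gamma$ with some point of $Y_{j-1}$. While the revealed points are generic, (2) and Chernoff's bound give
$$|Y_j|\ge n^{\delta/2}\min\{n^{\gamma^2/2},|Y_{j-1}|\}$$
except with probability $\exp(-n^{\delta/3})$. Thus $|Y_m|\ge n^{\gamma^2/2}$.

By (2) again, with the same error probability, the last batch contains a point of level at least $v$ that has alignment at least $\gamma$ with $x'$ and with a point of $Y_m$. By (F3), this connects $x$ to $x'$. A union bound over pairs finishes the proof. ∎

*Proof of Theorem 2(ii) and (iii).* Let $\tau<\tau^*$, so that $\psi(0)>0$. We claim that every founder of level at least $-\varepsilon$ is one of $t_1,\dots,t_C$.

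If $b=0$, then $\tau<1$ and $\psi>0$ on $[-\varepsilon,1-\varepsilon]$. Lemma 5(a) excludes these levels. By (F1) and (F3), every point $x\ne t_c$ of component $c$ above level $1-\varepsilon$ is adjacent to $t_c$, and so is not a founder.

If $b>0$, then $\psi(\ell)>0$, and Lemma 5(a) excludes the levels in $[-\varepsilon,\ell+\varepsilon]$. By (F4), every point of level at least $\ell+\varepsilon$ has score above $\lambda(x)$, for every $x$. So by Lemma 5(b), $t_c\in A_x$ for each $x$ in component $c$ of level at least $\ell+\varepsilon$. Lemma 1 now proves the claim.

A founder has the highest score in its cluster. By (F2), all but $o(n)$ points therefore belong to clusters founded by some $t_c$.

*(ii)* Let $v$ be the lower level of a pair of points and $g$ their alignment. By (F1), $2v^2+g^2/2\le2+o(1)$ if $v\ge0$, and $v+g\le2+o(1)$ if $v<0$. The function $v+2\sqrt{1-v^2}$ attains its maximum $\sqrt5$ at $1/\sqrt5$ and decreases afterwards. So for $v\ge1-b-\varepsilon$,
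$$v+g\le\tau+\theta^*+O(\sqrt\varepsilon)<\tau+\theta .$$
By (F3), no edge at these levels joins two components. By (F4), $A_{t_c}$ lies within component $c$, and by Lemma 1 it is a core. It contains every peak of that component, since tied points are adjacent.

By Theorem 1(a), all but $o(n)$ paths from component $c$ meet their first core while still in component $c$. For all but $o(n)$ of them this core is some $A_{t_{c'}}$, which forces $c'=c$.

*(iii)* Let $c,c'$ be the closest components. It suffices to show that the later of $t_c,t_{c'}$ is not a founder. If $b=0$, then $g(t_c,t_{c'})=o(1)$ and $1>\tau+\theta$, so the two are adjacent.

If $b>0$, put $v=\ell+\varepsilon$ and $\gamma=2\sqrt{1-v^2}-\varepsilon$. By (F2) and (2), w.h.p. some pair of points of level at least $v$, one from each component, has alignment at least $\gamma$. They are adjacent because $v+\gamma>\tau+\theta$. By Lemma 5(b), $t_c$ and $t_{c'}$ are connected through levels at least $v$. In both cases Lemma 1 applies. ∎

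### 4.4 Proof of Theorem 2: Shattering

First suppose $\tau>\sqrt2$. By (F3), the possible neighbors of a point of level at most $\varepsilon$ have mass at most $n^{1-(\tau-2\varepsilon)^2/2+o(1)}=o(1)$. So all but $o(n)$ points are isolated and found their own cores. There are then $n-o(n)$ clusters, and the largest has $o(n)$ points.

Since $\kappa\ne1/3$, the remaining case is $\tau^*<\tau<\sqrt2$. As $h(2\sqrt2/3)=\sqrt2$, there is $u_*\in(2\sqrt2/3,\,1-b)$ with $h(u_*)=\tau$. Put
$$\alpha=1-u_*^2=\tfrac12(\tau-u_*)^2,\qquad a=1-(u_*+b)^2,\qquad\rho=\min\{a,1/18\}.$$
Then $0<a\le\alpha<1/9$ and $\kappa>1/3$. The graph begins to percolate at level $u_*$, and we must rule out a core near that level that collects a positive fraction of the paths.

Define the *high* and *very high* sets, and the *region* of a point, by
$$H=\{u\ge u_*-3\varepsilon\},\qquad V=\{u\ge u_*+b+3\varepsilon\},\qquad R(x)=\{y:u(y)+g(x,y)\ge\tau-\varepsilon\}.$$
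By (1), $R(x)$ contains every sample point $y$ with $p(x,y)\ge u(x)+\tau-\varepsilon/2$. In particular, it contains all sample points within distance $r_k(x)$ of $x$. For a generic pair $x,x'$, Lemma 2 gives
$$\nu(R(x)\cap H)\le n^{O(\varepsilon)},\qquad\nu(R(x)\cap R(x'))=o(k),\qquad\nu(R(x)\cap R(x')\cap H)\le n^{-\alpha+O(\varepsilon)}.\tag{4}$$
Indeed, up to $O(\varepsilon)$, the three rates are $J(u_*,\tau)=1$, then $\tau^2/2>\tau^2/3$, and $u_*^2+(\tau-u_*)^2=1+\alpha$.

So w.h.p. there are at most $n^{\alpha+O(\varepsilon)}$ high sample points, each region contains at most $n^{O(\varepsilon)}$ of them, and any two regions share at most $k/2$ sample points.

**Lemma 6.** *W.h.p., every point above level $1-\varepsilon$ is a core by itself, and every core whose founder has level at least $-\varepsilon$ lies in $H$ and has at most $M:=\lceil n^{\alpha-\rho/2}\rceil$ points.*

*Proof.* There are at most $n^{2\varepsilon}$ points above level $1-\varepsilon$ in expectation. For each, the possible neighbors of level at least $1-b-2\varepsilon$ have mass $n^{1-J(1-b,\tau)+O(\varepsilon)}$. Since $J(1-b,\tau)>1$, w.h.p. there are no such neighbors. The first claim follows from (F4).

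Lemma 5(a) excludes founders with level in $[-\varepsilon,u_*-\varepsilon]$. Lemma 5(b) with $v=u_*-\varepsilon$, together with (F4), excludes those with level in $[u_*-\varepsilon,u_*+b-2\varepsilon]$. So the founders in question have level at least $u_*+b-2\varepsilon$, and their cores lie in $H$.

If the founder has level above $u_*+b+2\varepsilon$, its core lies above level $u_*+\varepsilon$. There the possible neighbors of any point have mass $n^{1-J(u_*+\varepsilon,\tau)+o(1)}\le n^{-\delta}$. The expected number of trees on $m$ such vertices is $O(n^{1-(m-1)\delta})$ for fixed $m$, so these cores have bounded size w.h.p.

It remains to treat founders whose level is within $2\varepsilon$ of $u_*+b$. Call all points at these levels *critical*. There are at most $n^{a+O(\varepsilon)}$ of them. By Lemma 1, a core with a critical founder neither contains nor is adjacent to a point of $V$. We show that a large core would have a neighbor in $V$. The first task is to remove the influence of $V$ on the radii $r_k$.

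*Step 1: deleting $V$ changes little.* For $y\in H\setminus V$, let $\hat s(y)\le s(y)$ be its score after the points of $V$ are deleted from the sample. Let $\hat G$ be the resulting mutual $k$-NN graph, restricted to $H\setminus V$. Only $o(k)$ points are deleted, while w.h.p. more than $2k$ points have proximity at least $u(y)+\tau-\varepsilon/2$ to $y$. Hence $\hat s(y)\ge u(y)+\tau-\varepsilon/2$.

Call $(y,t)$ *ambiguous* if $\hat s(y)\le t\le s(y)$. Let $m(y,t)$ count the sample points outside $H$ with $p(y,\cdot)\ge t$. Ambiguity implies
$$t\ge u(y)+\tau-\varepsilon/2\qquad\text{and}\qquad k-n^{O(\varepsilon)}\le m(y,t)\le k.\tag{5}$$

A sum of independent Bernoulli variables, each of mean at most $1/2$, takes any value $j\ge1$ with probability $O(j^{-1/2})$. This follows from the Berry–Esseen bound if the sum has mean at least $j/2$, and from Chebyshev's inequality otherwise.

Condition on the high points. For $t$ satisfying the first part of (5), $m(y,t)$ is such a sum. So (5) has probability at most $n^{O(\varepsilon)}k^{-1/2}\le n^{-1/6+O(\varepsilon)}$. Apply this with $t=p(y,y')$ to the $n^{\alpha+O(\varepsilon)}$ high pairs with $y'\in R(y)$. Since $\alpha<1/9$, w.h.p. none is ambiguous. Therefore $\hat G$ coincides with $G$ on $H\setminus V$.

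Next take a critical $x$ and a point $y\ne x$ of $H\setminus V$. Condition also on the sample points within distance $r_k(x)$ of $x$. This determines $\lambda(x)$. The remaining points stay independent and are conditioned to avoid a set of probability $o(1)$.

If (5) holds with $t=\lambda(x)$, at most $k/2$ of the points counted by $m(y,t)$ have been revealed, since those lie in $R(x)\cap R(y)$. The unrevealed count must then fall in a known set of $n^{O(\varepsilon)}$ integers, all at least $k/3$. This again has probability at most $n^{-1/6+O(\varepsilon)}$. By Markov's inequality, w.h.p. $(y,\lambda(x))$ is ambiguous for at most $n^{a-1/18+O(\varepsilon)}$ pairs $x,y$.

*Step 2: large pieces have a neighbor in $V$.* A *piece* is a CC of the subgraph of $\hat G$ induced by $\{\hat s\ge t\}$, for some $t$. A piece is determined by a lowest-scoring vertex in it, so there are at most $n$ pieces.

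Condition on which indices lie in $V$ and on the positions of all other points. This fixes the pieces. Suppose a piece has at least $n^{\alpha-a+K\varepsilon}$ points, where $K$ is a large constant. Let $Y$ be its largest part lying in a single component. That component has at least $n^{a-O(\varepsilon)}$ points in $V$.

By (2), each of these independently has alignment at least $\tau-u_*+4\varepsilon$ with some point of $Y$, with probability at least $n^{-a+K\varepsilon-O(\varepsilon)}$. For large $K$, one of them does so except with probability $\exp(-n^\varepsilon)$. By (F3) and a union bound, w.h.p. every piece of this size has a neighbor in $V$.

*Step 3: the size bound.* Let $x$ be a critical founder. Delete from $A_x$ the points with $\hat s(y)<\lambda(x)$. By Step 1, there are at most $1+n^{a-1/18+O(\varepsilon)}$ of them. Degrees within $H$ are at most $n^{O(\varepsilon)}$, so what remains is a union of at most $(1+n^{a-1/18})n^{O(\varepsilon)}$ pieces. None has a neighbor in $V$. By Step 2, $|A_x|\le n^{\alpha-\rho+O(\varepsilon)}\le M$. ∎

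*Proof of Theorem 2(i).* Fix two indices in the same component. It suffices to show that they share a cluster with probability $o(1)$. The expected number of such pairs sharing a cluster is then $o(n^2)$, which rules out a cluster of linear size.

Reveal their walks $W$ and $W'$. W.h.p. both start above level $-\varepsilon/2$. By Lemmas 4 and 6, each follows its path at least until the first core. So if the two points share a cluster, some core $A\subseteq H$ with $|A|\le M$ meets both walks. We search for this core while revealing only a small part of $H$.

First reveal all sample points outside $H$. To *open* a high point $x$ means to reveal the sample points in $R(x)\cap H$. This determines $r_k(x)$ exactly.

Let $G'$ be the subgraph of $G$ induced by the high points outside $W'$. Starting from each high point of $W$, grow a set for up to $M$ rounds, each time adding the highest-scoring $G'$-neighbor of the current set. To do this, it suffices to open each point of the set and each vertex of $G'$ in its region. No point of $W'$ is opened, and there are at most $Mn^{O(\varepsilon)}$ openings in total. We stop if this budget is exceeded or the revealed points are not generic. W.h.p. neither happens.

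Let $w\in A\cap W$, and let $A'$ be the CC of $w$ in $A\setminus W'$. Then $A'$ is a CC of a superlevel set of the score in $G'$. So the growth from $w$ exhausts $A'$ before leaving it.

Since $A$ is connected and meets $W'$, some $y\in A'$ is adjacent to some $w'\in W'$. Hence $y\in R(w')$. This $y$ is not in $W$, because Lemma 4(b) would give $u(y)+g(y,w')\le1+\varepsilon+o(1)<\tau-\varepsilon$. Thus $y$ was first revealed by opening some $x\ne w'$, and
$$y\in R(x)\cap R(w')\cap H.\tag{6}$$

At every stage, the unrevealed points of component $c$ are independent and conditioned to lie in the unsearched part of $H$. W.h.p. there are at most $2\nu_c(H)$ of them. The searched part of $H$ has mass at most $Mn^{O(\varepsilon)}=o(\nu_c(H))$. So the expected number of unrevealed points in any set $E$ is at most $4\nu(E)$.

By (4), the probability that any opening reveals a point satisfying (6) is therefore at most
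$$Mn^{O(\varepsilon)}\cdot4(N+1)\cdot n^{-\alpha+O(\varepsilon)}=n^{-\rho/2+O(\varepsilon)}=o(1).\qquad∎$$

## 5. Conclusion

We located the phase boundaries of Quickshift++ on high-dimensional Gaussian mixtures. The hill-climbing stage is accurate for every $\theta>0$ and every $\kappa\in(0,1)$, so the failures come from the cores. For fixed $\beta$, the cores give a useful clustering only once $k$ exceeds $n^{2/3}$, and the value of $\beta$ has no effect on the phase.

The results are asymptotic and identify exponents only. We have not treated equality in the thresholds, the value $\kappa=1/3$, or unequal covariances.

## References

* Arias-Castro, E. and Qiao, W. Clustering by hill-climbing: consistency results. arXiv:2202.09023, 2022.
* Arora, S. and Kannan, R. Learning mixtures of arbitrary Gaussians. *STOC*, 2001.
* Azizyan, M., Chen, Y.-C., Singh, A., and Wasserman, L. Risk bounds for mode clustering. arXiv:1505.00482, 2015.
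* Baccelli, F. and Bordenave, C. The radial spanning tree of a Poisson point process. *Ann. Appl. Probab.*, 2007.
* Brito, M., Chávez, E., Quiroz, A., and Yukich, J. Connectivity of the mutual k-nearest-neighbor graph in clustering and outlier detection. *Statist. Probab. Lett.*, 1997.
* Chazal, F., Guibas, L., Oudot, S., and Skraba, P. Persistence-based clustering in Riemannian manifolds. *J. ACM*, 2013.
* Dasgupta, S. and Schulman, L. A two-round variant of EM for Gaussian mixtures. *UAI*, 2000.
* Dembo, A. and Zeitouni, O. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
* Jiang, H. On the consistency of Quick Shift. *NeurIPS*, 2017.
* Jiang, H., Jang, J., and Kpotufe, S. Quickshift++: provably good initializations for sample-based mean shift. *ICML*, 2018. arXiv:1805.07909.
* Jiang, H. and Kpotufe, S. Modal-set estimation with an application to clustering. *AISTATS*, 2017.
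* Maier, M., Hein, M., and von Luxburg, U. Optimal construction of k-nearest neighbor graphs for identifying noisy clusters. *Theoret. Comput. Sci.*, 2009.
* Ndaoud, M. Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.*, 2022.
* Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
* Radovanović, M., Nanopoulos, A., and Ivanović, M. Hubs in space: popular nearest neighbors in high-dimensional data. *JMLR*, 2010.
* Rodriguez, A. and Laio, A. Clustering by fast search and find of density peaks. *Science*, 2014.
* Tobin, J. and Zhang, M. A theoretical analysis of density peaks clustering and the component-wise peak-finding algorithm. *IEEE TPAMI*, 2023.
* Vedaldi, A. and Soatto, S. Quick shift and kernel methods for mode seeking. *ECCV*, 2008.
* Vempala, S. and Wang, G. A spectral algorithm for learning mixture models. *J. Comput. Syst. Sci.*, 2004.
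* Verdinelli, I. and Wasserman, L. Analysis of a mode clustering diagram. *Electron. J. Statist.*, 2018.
* Zhang, Y. and Chen, Y.-C. Gradient-guided density peak clustering. arXiv:2610.01050, 2026.
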